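# A Bounded Price for Zero-Frequency Unit Roots: Minimax Prediction for Gaussian Autoregressions Started at Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

For an autoregression of order $p$ that is integrated of order $d$, least squares has an excess mean squared prediction error (MSPE) of about $(p+d^2)\sigma^2/n$. Lin (2023) shows that the $d^2$ term survives averaging over lag orders. We determine how far this term can be reduced. We assume Gaussian errors with known variance, zero initial values, and inverse roots in a fixed region that meets the unit circle only at 1, and does so nontangentially. The class permits any number of unit roots and real near-unit roots at frequency zero. For every $n\ge p$, we prove that some averaging predictor has excess MSPE at most $(p+C)\sigma^2/n$ throughout the class, where $C$ depends only on the region. We also prove that, as $n\to\infty$, no predictor has a worst-case constant below $p+c_0$, where $c_0>0$ is absolute. The minimax price of nonstationarity is therefore of constant order. The root and initial-value restrictions cannot be dropped. The asymptotic minimax constant is at least $(1+c_0)p$ if all nonexplosive roots are allowed, and at least $p^2$ if the initial values are unrestricted.

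Keywords: Time Series, Model Averaging, Minimax Prediction, Unit Roots, Lower Bounds

JEL classification: C11, C22, C53

## 1 Introduction

A basic question in forecasting is how much accuracy is lost by estimating a model. For a stationary AR($p$) process, least squares adds about $p\sigma^2/n$ to the one-step MSPE (Fuller and Hasza, 1981). Unit roots increase the loss. The constant is 2 for a random walk (Ing, 2001) and $p+d^2$ under integration of order $d$ (Ing et al., 2010). Wei (1987) gives the corresponding theory for accumulated errors. Lin (2023) extends the MSPE expansion to model averaging and finds the same $d^2$ term for every nonrandom weight vector supported on orders at least $d$.

These results concern least squares fits, and leave open whether the quadratic term belongs to the method or to the problem. Local minimax bounds for prediction, such as those of Onzon (2013) and Song (2026), rely on local asymptotic normality, which fails at a unit root. Ploberger and Phillips (2003) bound the cumulative information loss for nonstationary data. Their bound allows an exceptional null set of parameters, and the unit-root models form such a set. Hansen (2010) studies the gains from averaging with a single near-unit root. Ghai et al. (2020) treat repeated unit roots, but bound cumulative regret. Han et al. (2023) pass from cumulative to final-step risk by an argument that uses stationarity.

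Differencing does not settle the question. It removes the cost at an exact unit root, but roots at distance of order $1/n$ from unity cannot be reliably distinguished from unit roots. The appropriate benchmark is thus the worst case over a class containing both. We are not aware of an earlier bound for that benchmark with leading term $p$ when many roots may be near unity.

Our contributions, for Gaussian errors with known variance, are the following.

1. With zero initial values and inverse roots approaching the unit circle only nontangentially at 1, the constant $p+d^2$ can be replaced by $p+C$, uniformly and for every $n\ge p$. The same predictor has constant at most $p-d+C\sqrt{1+d}$ at an I($d$) process, without knowing $d$. Here $C$ depends only on the root region.
2. On this class the asymptotic minimax constant is at least $p+c_0$. The additive constant cannot be removed.
3. Allowing all nonexplosive roots raises the asymptotic minimax constant to at least $(1+c_0)p$. Allowing arbitrary initial values raises it to at least $p^2$.

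Section 2 sets out the model. Section 3 states the upper bound and Section 4 the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model framework and assumptions

We observe $Y=(y_1,\dots,y_n)$ from

$$A(L)y_t=\epsilon_t,\qquad A(z)=\prod_{i=1}^p(1-\rho_i z),\tag{2.1}$$

where $L$ is the lag operator and $A$ has real coefficients. Some inverse roots $\rho_i$ may be zero, so $p$ is a known upper bound on the order.

**Assumption 1.** The $\epsilon_t$ are independent $N(0,\sigma^2)$ variables, and $\sigma^2$ is known.

**Assumption 2.** $y_t=0$ for $t\le0$.

**Assumption 3.** For a given $\kappa\ge1$, every inverse root satisfies $|1-\rho_i|\le\kappa(1-|\rho_i|)$.

Let $\mathcal A_{p,\kappa}$ be the set of polynomials satisfying Assumption 3. For $\kappa=1$ the condition is $\rho_i\in[0,1]$. Any fixed stationary factor, multiplied by $(1-z)^d$, is covered by a $\kappa$ that does not depend on $d$. Assumption 2 is the initial condition of Ing et al. (2010) and Lin (2023). Those papers also permit infinite order and non-Gaussian errors, which we do not.

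For a predictor $\hat y=\hat y(Y)$, define

$$R_n(\hat y,A)=\frac n{\sigma^2}\Big\{E_A(y_{n+1}-\hat y)^2-\sigma^2\Big\},\qquad R_n^*(\mathcal A)=\inf_{\hat y}\sup_{A\in\mathcal A}R_n(\hat y,A).$$

Write $\mu_A(Y)=E_A(y_{n+1}\mid Y)$. An *averaging predictor* is a convex combination of the forecasts $\mu_A(Y)$, $A\in\mathcal A_{p,\kappa}$, with weights that may depend on $Y$. The candidates are thus coefficient vectors, whereas those of Lin (2023) are least squares fits. Finally, let

$$d_n(A)=\#\{i:|1-\rho_i|\le1/n\},$$

which is at least the integration order.

## 3 Upper bound for the MSPE

**Theorem 1.** Let Assumptions 1–3 hold. There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $n\ge p\ge1$ some averaging predictor $\hat y$ satisfies

$$R_n(\hat y,A)\le p-d_n(A)+C_\kappa\sqrt{1+d_n(A)}\qquad\text{for every }A\in\mathcal A_{p,\kappa}.\tag{3.1}$$

In particular, $R_n^*(\mathcal A_{p,\kappa})\le p+C_\kappa'$, where $C'_\kappa=1+C_\kappa^2/4$.

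For example, take $A=(1-z)^d$ and $p=d$. The expansion in Theorem 1 of Lin (2023) gives a constant of at least $d(d+1)$ for each weight vector it covers. The predictor in (3.1) has constant $O(\sqrt d)$ there. Its constant also stays below $d+O(1)$ when the inverse roots move anywhere in $[0,1]$.

The proof bounds the Bayes risk under every finitely supported prior and then applies the minimax theorem. It therefore establishes existence, without an efficient algorithm or a numerical value of $C_\kappa$.

The main step compares the true polynomial with a posterior draw $\tilde A$. Both turn the observed series into white noise. A Wronskian identity links the two noise sequences to the logarithmic derivative of $\tilde A/A$. That derivative grows only linearly with the number of near-unit roots, although the ratio itself can be exponentially large. We deduce that the coefficients of the ratio vary smoothly with the lag. A cluster of $D$ near-unit roots then costs $O(\sqrt D)$, so a large cluster is cheaper than $D$ well-separated stationary roots.

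## 4 The lower bounds

Let $\mathcal S_p$ be the set of all polynomials (2.1) with $\max_i|\rho_i|\le1$.

**Theorem 2.** Let Assumptions 1 and 2 hold. There is an absolute constant $c_0>0$ such that, for every $p\ge1$,

(i) $\liminf_{n\to\infty}R_n^*(\mathcal A_{p,1})\ge p+c_0$;

(ii) $\liminf_{n\to\infty}R_n^*(\mathcal S_p)\ge(1+c_0)p$.

Since $\mathcal A_{p,1}\subset\mathcal A_{p,\kappa}$, Theorems 1 and 2(i) give the order of the price of nonstationarity.

**Corollary 1.** Under Assumptions 1–3, for every $p\ge1$,

$$c_0\le\liminf_{n\to\infty}\{R_n^*(\mathcal A_{p,\kappa})-p\}\le\limsup_{n\to\infty}\{R_n^*(\mathcal A_{p,\kappa})-p\}\le C'_\kappa.$$

Theorem 2(ii) shows that a bounded price is impossible when unit roots may occur at arbitrary frequencies. The initial condition matters even more.

**Theorem 3.** Let Assumption 1 hold and let $n\ge p$. Suppose that $y_0,\dots,y_{1-p}$ are arbitrary constants, known to the forecaster. For every predictor, the supremum of $R_n$ over these constants and over $A\in\mathcal A_{p,1}$ is at least $p^2$.

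A quadratic cost is therefore unavoidable for a method that must work from every starting point.

## 5 Conclusion

For finite-order Gaussian autoregressions satisfying Assumptions 1–3, the $d^2$ term in the MSPE can be replaced uniformly by a constant, and that constant cannot be zero. The improvement requires information about the initial values. Natural next problems are to find a computationally simple predictor with this guarantee, and to treat unknown variance and infinite-order stationary components.

## Appendix A: Mathematical Proof

Set $\sigma=1$. Through the proof of Theorem 1, fix $p\le n$ and a finitely supported prior on $\mathcal A_{p,\kappa}$. Draw $A$ from the prior, generate $Y$, and draw $\tilde A$ from the posterior, independently of $A$ given $Y$. We use the standard fact that $(\tilde A,Y)$ and $(A,Y)$ have the same law. In particular, $\epsilon=A(L)Y$ and $\tilde\epsilon=\tilde A(L)Y$ are each $N(0,I_n)$. Define

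$$r_i=n|1-\rho_i|,\qquad \nu=2+\sum_{i=1}^p\frac1{1+r_i},\qquad T=\frac{\tilde A}A=1+\sum_{k\ge1}f_kz^k.$$

Define $\tilde\nu$ from $\tilde A$ in the same way, and put $\nu_*=\nu\tilde\nu$, $G=\log T$ and $u=\log|T|$. A bar denotes averaging over $\tilde A$ given $(A,\epsilon)$.

Identify $\epsilon$ with the polynomial $\sum_{t\le n}\epsilon_tz^{t-1}$, and likewise $\tilde\epsilon$. Assumption 2 gives

$$T\epsilon-\tilde\epsilon=O(z^n).\tag{A.1}$$

We regard these as functions of $s=x+i\omega$, where $z=e^{-s/n}$. They have period $2\pi in$, and primes denote derivatives in $s$. Let $B(s,r)$ be the closed disc of radius $r$. Put $v_x=\sum_{k=0}^{n-1}e^{-2xk/n}$, so that $v_x\asymp n/x$ for $1/4\le x\le10n$.

Constants $c,C$ may depend on $\kappa$ and on fixed exponents, but never on $n$, $p$ or the prior. A variable $\Lambda\ge0$ is *tame* if, for each $q$, $E\Lambda^q\le C_q$ whenever $n\ge n_q$. For quantities indexed by $s$, by $t\in(0,1]$, or by lags $k\le l$, put $H=|s|$, $1/t$, or $n/k$, respectively. Without an index, put $H=1$.

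We write $X\prec X_0$ if, for every $\delta>0$, there is a tame $\Lambda$ with

$$|X|\le\Lambda(\nu H)^\delta X_0.$$

One $\Lambda$ must serve all $s$ or $t$. It may depend on the lags, provided that its moment bounds do not. By Hölder's, Minkowski's and Jensen's inequalities, such bounds can be multiplied, summed with summable weights, and posterior averaged when $X_0$ depends only on $A$. Only finitely many moments are ultimately needed, so we take $n\ge n_0(\kappa)$.

We use three classical results.

- *Landau–Kolmogorov inequality.* On an interval of length at least $h$, for $1\le j<q$,
$$\|\phi^{(j)}\|_\infty\le C_q\big(h^{-j}\|\phi\|_\infty+h^{q-j}\|\phi^{(q)}\|_\infty\big).\tag{A.2}$$
- *Minimum modulus theorem* (Levin, 1964, Chapter I, Theorem 11). Suppose that $\phi$ is analytic with $|\phi|\le M$ on $B(0,2eR)$, and that $\phi(0)=1$. For $0<\eta<1$, we have $|\phi|\ge M^{-2-\log(3e/(2\eta))}$ on $B(0,R)$ outside discs whose radii sum to at most $4\eta R$.
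- *Halász's polynomial* (sharp form in Lachance et al., 1979). For each $m\ge1$ there is a polynomial $\chi$ of degree at most $m$ with $\chi(0)=1$, $\chi(1)=0$ and $\max_{|z|=1}|\chi|\le e^{2/m}$.

**Lemma 1.** For $2\le x\le5n$ and $|\omega|\le\pi n$, let $\xi(s)\ge1$ be the least number such that, for both $a=\epsilon$ and $a=\tilde\epsilon$,

$$\max_{B(s,x/2)}|a|\le\xi\sqrt{v_x},\qquad \max_{B(s,x/30)}|a|\ge\frac{\sqrt{v_x}}\xi,\qquad \Big|\int_0^\omega\Big(\frac{|a(x+it)|^2}{v_x}-1\Big)dt\Big|\le\xi\sqrt{x|s|}.$$

Then $\xi\prec1$.

*Proof.* Cover the domain by squares of a small fixed side. It suffices to bound each moment of $\sup\xi$ on one square, uniformly over squares, because $\sum|s|^{-\delta q}$ over their centers is bounded when $\delta q>2$.

For the first inequality, use Gaussian moments and subharmonicity on a slightly larger disc.

For the second, consider the vector $(x^ja^{(j)}(s)/\sqrt{v_x})_{j<q}$ at the center of the square. Up to signs, its Hermitian covariance is the moment matrix of the distribution with masses $e^{-2kx/n}/v_x$ at the points $kx/n$, $0\le k<n$. For $n\ge q$ this matrix is at least $c_qI$. To see this, use a Riemann sum on $[0,1]$ when $x/n$ is small, and the first $q$ points otherwise. The real covariance therefore has at least $q$ eigenvalues of size at least $c_q/2$. The vector has norm below $t$ with probability at most $C_qt^q$. Cauchy's estimates now give the required negative moments.

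For the third, take $\omega\ge0$. The integral of $|a|^2$ is a quadratic form whose matrix has trace $\omega v_x$. By Parseval's identity, the matrix lies between $0$ and $2\pi nI$. The centered, normalized integral thus has variance at most $Cx\omega$. So does its $x$-derivative, since differentiation introduces only bounded diagonal factors. Moments of Gaussian quadratic forms are equivalent, and the first inequality controls the $\omega$-derivative. These facts bound the supremum on the square. □

**Lemma 2.** There is $c>0$ such that $A\ne0$ and $|A'/A|\le C\nu$ on

$$\{s:\ |s|\ge1,\ |\omega|\le4n,\ -c|\omega|\le x\le6n\}.$$

Consequently, for $|s|\ge2$, $|\omega|\le\pi n$, $-c|\omega|/2\le x\le n$ and $q\ge1$,

$$|G^{(q)}(s)|\le C_q\nu_*|s|^{1-q}.\tag{A.3}$$

*Proof.* For small $c$, we have $|z|\le2$ and $(|z|-1)_+\le2c|s|/n$. Also $n|1-z|\ge c_1|s|$ for an absolute $c_1>0$. Hence

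$$n|1-\rho_iz|\ge r_i/\kappa-2c|s|,\qquad n|1-\rho_iz|\ge c_1|s|-2r_i.$$

Add $3\kappa$ times the first inequality to the second. For small $c$ this gives $n|1-\rho_iz|\ge c_2(|s|+r_i)$. Now use $A'/A=n^{-1}\sum_i\rho_iz/(1-\rho_iz)$ and Cauchy's estimates. □

For a sufficiently large constant $C_0$, define

$$\Lambda_1=2+\sup_s\frac{\xi(s)}{|s|^{1/2}},\qquad x_0(\omega)=C_0\log\{\Lambda_1\nu_*(1+|\omega|)\}.$$

The variable $\Lambda_1$ is tame. Let $\mathcal E$ be the event $x_0(\pi n)\le n/8$, and let $\Omega=\{s:x_0(\omega)\le x\le n,\ |\omega|\le\pi n\}$.

**Lemma 3.** On $\mathcal E$, for all $s\in\Omega$,

$$|T|^{\pm1}\le C\xi^C,\qquad |T\epsilon-\tilde\epsilon|\le\xi\sqrt{v_x}\,e^{-x/2}.\tag{A.4}$$

Moreover, $\nu_*\le C\Lambda_1\nu^3$ on $\mathcal E$.

*Proof.* Put

$$W=G'\epsilon\tilde\epsilon+\epsilon'\tilde\epsilon-\epsilon\tilde\epsilon'.$$

Since $TW=(T\epsilon-\tilde\epsilon)'\tilde\epsilon-(T\epsilon-\tilde\epsilon)\tilde\epsilon'$, (A.1) shows that $W/z^n$ is analytic in the unit disc. On $x=2$, Lemmas 1 and 2 give $|W|\le Cn\nu_*\Lambda_1^2|s|$. The maximum principle for $W/\{z^nn(1-z)\}$ yields

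$$|W(s)|\le Cn\nu_*\Lambda_1^2|s|e^{-x},\qquad x\ge2.\tag{A.5}$$

Fix $s\in\Omega$. Let $s_j=x(41/40)^j+i\omega$, and stop at the first $J$ with $\operatorname{Re}s_J\ge4n$. Apply the minimum modulus theorem to each noise polynomial, centered where it is largest on $B(s_j,\operatorname{Re}s_j/30)$. Take $R=\operatorname{Re}s_j/15$, with exceptional radii summing to at most $\operatorname{Re}s_j/1000$.

Some circle $\gamma_j$ centered at $s_j$, with radius between $\operatorname{Re}s_j/40$ and $\operatorname{Re}s_j/30$, avoids both exceptional sets. On it,

$$\min(|\epsilon|,|\tilde\epsilon|)\ge\sqrt{v_{\operatorname{Re}s_j}}\;\xi(s_j)^{-C}.$$

Consecutive circles intersect.

Let $\psi=T\epsilon/\tilde\epsilon$, so that $\psi'/\psi=W/(\epsilon\tilde\epsilon)$. By (A.5) and the choice of $C_0$,

$$\sum_j\int_{\gamma_j}|\psi'/\psi|\,|ds|\le C\nu_*(\Lambda_1|s|)^Ce^{-0.9x}\le e^{-0.6x}.$$

On $|z|=1/2$ we have $|T|\le3^p\le3^n$, while $|z|\le e^{-3.8}$ on $\gamma_J$. Schwarz's lemma and (A.1) give $|\psi-1|\le(\Lambda_1n)^Ce^{-2n}\le e^{-n}$ on $\gamma_J$, where the last step uses $\mathcal E$. Integrating along the circles, we obtain $|\psi-1|\le e^{-x/2}$ on $\gamma_0$. Both bounds in (A.4) follow on $\gamma_0$, and then at $s$ by the maximum principle.

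For the last assertion, take the real point $K=3x_0(0)$. By (A.4), $|u|\le CK$ on $B(K,1)$, so $|G'(K)|\le CK$. At $z=e^{-K/n}$, Assumption 3 implies

$$\operatorname{Re}(1-\tilde\rho_iz)\ge|1-\tilde\rho_iz|/\kappa,\qquad n|1-\tilde\rho_iz|\le K(1+\tilde r_i).$$

Thus $(\tilde A'/\tilde A)(K)\ge(\tilde\nu-2)/(\kappa K)-1$. Comparison with Lemma 2 gives

$$\tilde\nu\le CK^2\nu\le C(\Lambda_1\nu\tilde\nu)^{1/3}\nu,$$

which proves the assertion. □

**Lemma 4.** There is $C_1=C_1(\kappa)\ge1$ with the following property. For each $\delta>0$ and integer $Q$, there are a tame $\Lambda$ and a smooth real function $F$ on $(0,1]$ such that $F(k/n)=nf_k$ and

$$|F^{(j)}(t)|\le\Lambda(\nu/t)^\delta\,\nu^{C_1t}\,t^{-j-1/2},\qquad 0\le j\le Q.$$

*Proof.* Work first on $\mathcal E$, where Lemma 3 lets us absorb small powers of $\nu_*$ into $\prec$.

*Step 1: $u\prec|s|^{-1/2}$ on $\Omega$.* Take $s=x_0(\omega)+i\omega$ with $\omega\ge1$. Then $x\prec1$, and the segment $\{x+it:\omega/2\le t\le\omega\}$ lies in $\Omega$. On this segment $u\prec1$.

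Apply (A.2) and (A.3) with $h=\omega(\nu_*\omega)^{-1/q}/2$ and $q$ arbitrarily large. This gives $\partial_t^ju\prec\omega^{-j}$ for every $j$. By (A.4), $\Phi=|T|^2$ also satisfies $\partial_t^j\Phi\prec\omega^{-j}$.

Put $I=|\epsilon|^2/v_x-1$, and define $\tilde I$ similarly. The second bound in (A.4) gives

$$\Phi-1-(\tilde I-\Phi I)\prec\omega^{-1}.$$

By Lemma 1 and integration by parts, the primitive of $\Phi-1$ on the segment is $\prec\omega^{1/2}$. Apply (A.2) to this primitive, with $h=\omega^{1-1/q}/2$. We obtain $\Phi-1\prec\omega^{-1/2}$. Since $1/\Phi\prec1$, it follows that $u(s)\prec|s|^{-1/2}$.

The same holds for $\omega\le-1$ by conjugation, and for $|\omega|\le1$ by (A.4). Comparison with the positive harmonic function $\operatorname{Re}\{n(1-z)\}^{\delta-1/2}$, for small $\delta$, extends the bound from the curve $x=x_0(\omega)$ to $\Omega$.

*Step 2: continuation to the left.* For a small $\alpha\in(0,1/2)$ and a small constant $c$, set

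$$h=c\nu_*^{-\alpha}(1+|\omega|)^{1-\alpha},\qquad s^\pm=2x_0(\omega)\pm h+i\omega.$$

Modulo the period, $B(s^+,h)\subset\Omega$. The maximum $m$ of $|u|$ on this disc satisfies $m\prec(1+|\omega|)^{-1/2}$ and $e^m\prec1$. Also $|G^{(j)}(s^+)|\le C_jmh^{-j}$ for $j\ge1$.

Expand about $s^+$ to an order $q\ge2/\alpha$, and bound the remainder by (A.3). Then

$$|u(s^-)|+h|G'(s^-)|\le C_\alpha\{m+(1+|\omega|)^{-1}\}.$$

Hence $T'(s^-)\prec h^{-1}(1+|\omega|)^{-1/2}$.

*Step 3: inversion.* Let $\Gamma$ be the curve $s^-(\omega)$, $|\omega|\le\pi n$, and define

$$\phi(t)=-\frac1{2\pi i}\int_\Gamma T'(s)e^{st}\,ds.$$

This function is real. By Lemma 2 and Cauchy's formula, $\phi(k/n)=kf_k$ and $\phi(0)=0$.

The definition of $h$ gives $\log(1+|\omega|)\le2\log(h/c)+\log\nu_*$. For $0<t\le1$, it follows that

$$e^{t\operatorname{Re}s^-}\le C\Lambda_1^C\nu^{C_1t}e^{-th/2},$$

with $C_1$ independent of $\alpha$. Integrating the bound of Step 2 gives, for $j\ge1$ and some tame $\Lambda$,

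$$|\phi^{(j)}(t)|\le\Lambda(\nu/t)^{C_j\alpha}\nu^{C_1t}t^{1/2-j},$$

where $C_j$ does not depend on $\alpha$. Since $\phi(0)=0$, the bound also holds for $j=0$. Take $F(t)=\phi(t)/t$, with $\alpha$ sufficiently small.

Outside $\mathcal E$ we have $\Lambda_1\ge e^{cn}$, because $\nu_*\le(n+2)^2$. There we use the contour $|z|=1/2$. Each derivative of $\phi$ is at most $e^{C_jn}$, which is bounded by a fixed power of $\Lambda_1$. □

Fix a smooth function $w$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. For $1\le k\le n$, put

$$w_k=w(k\log\nu/n),\qquad g_k=\sqrt n\,w_kf_k.$$

Let $\varphi_k\in\mathbb R^n$ equal $k^{-1/2}$ in its first $k$ entries and zero elsewhere. Since $g_n=0$,

$$g=\sum_{k<n}\frac{\beta_k}k\varphi_k,\qquad\beta_k=k^{3/2}(g_k-g_{k+1}).\tag{A.6}$$

For $t\le n+1$, write $\Delta_t=(f*\epsilon)_t=\sum_{k=1}^{t-1}f_k\epsilon_{t-k}$, and define $P_t$ by

$$\sqrt n\,\Delta_t=(g*\epsilon)_t+P_t.$$

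Thus $\Delta_t=\tilde\epsilon_t-\epsilon_t$ for $t\le n$, and $\Delta_{n+1}=\mu_A-\mu_{\tilde A}$. Euclidean norms and inner products below use the indices $1,\dots,n$.

**Lemma 5.** We have $\beta_k\prec1$ and

$$\max_{t\le n+1}|P_t|+n\max_{t\le n}|P_{t+1}-P_t|\prec\nu^{1/10}.$$

Moreover, with $\eta_k=n^{-1/2}\sum_{t=k+1}^n\epsilon_t\epsilon_{t-k}$,

$$\|\bar\Delta\|^2-\|\bar g\|^2\prec\nu^{1/5},\qquad\langle\bar\Delta,\epsilon\rangle-\langle\bar g,\eta\rangle\prec\nu^{1/5}.\tag{A.7}$$

*Proof.* The factor $\nu^{C_1t}$ is bounded on the support of $w(t\log\nu)$. Lemma 4 therefore gives $\beta_k\prec1$, and (A.6) gives $\|g\|_1\prec\sqrt n$. The maximal partial sums of $\epsilon$ and $\tilde\epsilon$ are $\prec\sqrt n$. Consequently

$$\max_{j\le n}\Big|\frac1n\sum_{t\le j}(g*\epsilon)_t\Big|+\max_{j\le n}\Big|\frac1n\sum_{t\le j}P_t\Big|\prec1.\tag{A.8}$$

Let $F_2(t)=\{1-w(t\log\nu)\}F(t)$, extended by zero for $t\le0$. The function

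$$P(t)=n^{-1/2}\sum_{i\le n}F_2(t-i/n)\epsilon_i,\qquad0\le t\le1+1/n,$$

satisfies $P(k/n)=P_k$. The interpolant may depend on $\delta$, but these grid values do not.

Fix $Q\ge1+20C_1$. Summation by parts and Lemma 4 give $\|P^{(Q)}\|_\infty\le\Lambda\nu^{C_1+\delta}$. Put $M=\|P\|_\infty+\|P'\|_\infty$. By (A.8), the primitive of $P$ is at most $\Lambda\nu^\delta+CM/n$. Applying (A.2) with $h=\nu^{-1/20}$ gives

$$M\le C\Lambda\nu^{1/10+\delta}+C\nu^{1/10}M/n.$$

Since $\nu\le n+2$, the last term can be absorbed. This proves the bound on $P_t$.

For $k\le l$, consider

$$n^{-1}\langle\varphi_k*\epsilon,\varphi_l*\epsilon\rangle-\langle\varphi_k,\varphi_l\rangle.$$

Its mean has absolute value at most $k/n$. Convolution with $\varphi_k$ has operator norm at most $\sqrt k$, and convolution with $\varphi_l$ has Frobenius norm at most $\sqrt n$. The variance is thus at most $2k/n$, and the expression is $\prec\sqrt{k/n}$. Summing in (A.6) gives $n^{-1}\|\bar g*\epsilon\|^2-\|\bar g\|^2\prec1$.

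Summation by parts and (A.8) bound both $n^{-1}\langle\bar g*\epsilon,\bar P\rangle$ and $n^{-1/2}\langle\bar P,\epsilon\rangle$ by $\prec\nu^{1/10}$. Finally, $n^{-1}\|\bar P\|^2\prec\nu^{1/5}$. These estimates prove (A.7). □

The next lemma handles the dependence between the posterior and the observations used in the forecast.

**Lemma 6.** $nE\bar\Delta_{n+1}^2\le E\|\bar g\|^2+CE\sqrt\nu$.

*Proof.* Let $\iota_k$ be $\varphi_k$ with its entries reversed. Put $N_k=\langle\iota_k,\epsilon\rangle$, so that

$$\sqrt n\,\bar\Delta_{n+1}=\sum_{k<n}\frac{\bar\beta_k}kN_k+\bar P_{n+1}.\tag{A.9}$$

Let $\partial_k$ differentiate in $\epsilon$ along $\iota_k$, holding the polynomials fixed. Posterior weights are proportional to prior weights times $\exp\{-(\|\tilde\epsilon\|^2-\|\epsilon\|^2)/2\}$. Thus

$$\partial_k\bar X=\overline{\partial_kX}-\overline{(X-\bar X)b_k},\qquad b_k=\langle\iota_k,f*\epsilon\rangle+\langle f*\iota_k,\tilde\epsilon\rangle.$$

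We claim that

$$|b_k|+|\partial_kP_{n+1}|\prec\nu^{C_1}\sqrt{k/n}.\tag{A.10}$$

Indeed, $\langle\iota_k,\varphi_l*\epsilon\rangle$ and $\langle\varphi_l*\iota_k,\tilde\epsilon\rangle$ are centered normal variables. By Young's inequality, each has variance at most $\min(k,l)$. By (A.6), the part $g/\sqrt n$ of $f$ contributes $\prec\sqrt{k/n}$ to $b_k$. The remaining part is $F_2(\cdot/n)/n$. Summation by parts and the bounds on $F_2,F_2'$ show that it contributes $\prec\nu^{C_1}\sqrt{k/n}$. Finally, $\partial_kP_{n+1}=(nk)^{-1/2}\sum_{j\le k}F_2(j/n)$. This proves (A.10).

Gaussian integration by parts (Stein, 1981) gives, for $k\le l$,

$$E\big[\bar\beta_k\bar\beta_l\{N_kN_l-\langle\varphi_k,\varphi_l\rangle\}\mid A\big]=E\big[N_l\,\partial_k(\bar\beta_k\bar\beta_l)\mid A\big],$$

$$E\big[\bar\beta_k\bar P_{n+1}N_k\mid A\big]=E\big[\partial_k(\bar\beta_k\bar P_{n+1})\mid A\big].$$

Note that $\partial_k\beta_l=0$. Use the right sides when $\nu^{C_1}\sqrt{k/n}\le1$, an event determined by $A$. Otherwise bound the left sides directly. Each is then the conditional expectation of a variable that is

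$$\prec\nu^{1/10}\min\{1,\nu^{C_1}\sqrt{k/n}\}\le\nu^{1/5}(k/n)^{1/(20C_1)}.$$

These bounds are summable with the weights $1/(kl)$ and $1/k$. Square (A.9), and use $\bar P_{n+1}^2\prec\nu^{1/5}$. The total error is at most $E(\Lambda\nu^{1/4})\le E\Lambda^2+E\sqrt\nu$. □

Given $A$, the vector $\bar g$ lies in the space

$$\mathcal W=\Big\{(w_ka_k)_{k\le n}:\ \sum_{k\ge1}a_kz^k=zq(z)/A(z),\ q\text{ real},\ \deg q<p\Big\}.$$

**Lemma 7.** For each $A$ there are an integer $D\ge1+d_n(A)$ and a subspace $\mathcal W_1\subset\mathcal W$, with orthogonal projection $\Pi_1$, such that

$$\nu\le9D,\qquad\dim\mathcal W-\dim\mathcal W_1\le p+1-D,\qquad\|\Pi_1\varphi_k\|^2\le CD^5k/n.$$

*Proof.* Let $N(K)=\#\{i:r_i\le K\}$. Choose $K\in\{1,2,4,\dots\}$ to maximize $(1+N(K))/\sqrt K$, and put $D=1+N(K)$. Then $D\ge1+d_n(A)$, $K\le D^2$, and $N(2^j)\le D2^{j/2}$. Therefore

$$\nu\le2+2D\sum_{j\ge0}2^{-j/2}\le9D.$$

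Let $A_1$ be the factor of $A$ formed from the $D-1$ inverse roots with $r_i\le K$. Define $\mathcal W_1$ as $\mathcal W$ is defined, using $A_1$ and $\deg q<D-1$. The dimension bound follows.

For the projection bound we use an annihilating polynomial, a standard device for exponential sums; see Erdélyi (2017) for related inequalities. The bound is trivial if $n<24D^4$. Otherwise let $m=\lfloor n/(24D^3)\rfloor\ge D$, take Halász's polynomial $\chi$, and set

$$\Psi(z)=\prod_{r_i\le K}\chi(z/\rho_i)=1+\sum_{j\ge1}\Psi_jz^j.$$

Here $|\rho_i|^{-m}\le e^{1/D}$, so each factor is at most $e^{3/D}$ on the unit circle. Parseval's identity gives $\|\chi-1\|_2^2\le e^{4/m}-1$. Telescoping the product yields $\sum_{j\ge1}|\Psi_j|^2\le CD^2/m$.

Each sequence $a$ defining an element of $\mathcal W_1$ satisfies $a_k=-\sum_{j\ge1}\Psi_ja_{k+j}$. We have $\deg\Psi\le n/(24D)$, and $w_k=1$ for $k\le n/(12D)$. Thus every unit vector in $\mathcal W_1$ has squared entries at most $CD^5/n$ at the indices $k\le n/(24D)$. This proves the projection bound for these $k$. For larger $k$ it is trivial. □

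**Proof of Theorem 1.** If $n<n_0(\kappa)$, then $p$ is bounded too, and the result follows by enlarging $C_\kappa$. Assume $n\ge n_0(\kappa)$.

The posterior mean forecast is an averaging predictor, with Bayes risk $nE\bar\Delta_{n+1}^2$. Within the sample, $\bar\Delta=E(\epsilon\mid Y)-\epsilon$. Orthogonality of conditional expectation gives

$$E\|\bar\Delta\|^2=E\{-2\langle\bar\Delta,\epsilon\rangle-\|\bar\Delta\|^2\}.$$

Let $\Pi_2$ project onto $\mathcal W\ominus\mathcal W_1$. By Lemmas 5–7,

$$\begin{aligned}nE\bar\Delta_{n+1}^2&\le E\{-2\langle\bar g,\eta\rangle-\|\bar g\|^2\}+CE\sqrt D\\&\le E\|\Pi_2\eta\|^2+2E|\langle\bar g,\Pi_1\eta\rangle|+CE\sqrt D.\end{aligned}$$

The vector $\eta$ is independent of $A$, with mean zero and covariance $\operatorname{diag}(1-k/n)$. The first term is therefore at most $E(p+1-D)$.

Given $A$, the variable $\langle\Pi_1\varphi_k,\eta\rangle$ is a centered Gaussian quadratic form. Its standard deviation is at most

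$$\|\Pi_1\varphi_k\|\le\min\{1,C(D^5k/n)^{1/2}\}\le C(D^5k/n)^{1/25}.$$

By (A.6), $\langle\bar g,\Pi_1\eta\rangle\prec D^{1/5}$. The Bayes risk is thus at most $E(p+1-D+C\sqrt D)$. Since $D\ge1+d_n(A)$,

$$p+1-D+C\sqrt D\le p-d_n(A)+C\sqrt{1+d_n(A)}+C^2/4.$$

For a suitable $C_\kappa$, every finitely supported prior therefore has Bayes risk at most the prior mean of the right side of (3.1).

Averaging predictors can be written as $\lambda(Y)\max_A\mu_A(Y)+(1-\lambda(Y))\min_A\mu_A(Y)$, with $0\le\lambda\le1$. These functions $\lambda$ form a convex, weak-star compact subset of $L^\infty(\mathbb R^n)$. Each risk is convex and weak-star lower semicontinuous in $\lambda$. The minimax theorem gives a predictor satisfying (3.1) on any given finite subset of $\mathcal A_{p,\kappa}$. The finite intersection property gives one satisfying it on the whole class. □

For the lower bounds we use tapered priors, as in the second-order minimax arguments of Levit (1980) and Bickel (1981).

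**Lemma 8.** Observe $dZ_t=-\lambda Z_tdt+dB_t$ on $[0,1]$, with $Z_0=0$. In the real case ($k=1$), $\lambda=a$ and $B$ is standard Brownian motion. In the complex case ($k=2$), $\lambda=a+ib$ and $B$ is standard planar Brownian motion. There are $c_0>0$ and compactly supported priors, with $a\ge1$, such that

$$E\big[|Z_1|^2\,|\lambda-E(\lambda\mid Z)|^2\big]\ge k(1+c_0),\qquad k=1,2.$$

*Proof.* Put $S=\int_0^1|Z_t|^2dt$. The law of $(|Z_1|,S)$ does not depend on $b$. For $r\ge0$, let

$$\gamma=\sqrt{a^2+2r},\qquad v=\gamma-a,\qquad\tau=\frac{1-e^{-2\gamma}}{2\gamma}.$$

Changing the drift from $a$ to $\gamma$ by Girsanov's theorem gives

$$E_a\big[|Z_1|^2e^{-rS}\big]=E_\gamma\big[|Z_1|^2e^{v(|Z_1|^2-k)/2}\big]=k\tau(1-v\tau)^{-1-k/2}e^{-kv/2}.$$

Integrate against $dr=\gamma\,dv$ and against $r\,dr$. Since $v\tau\le1/2$, we obtain $E_a(|Z_1|^2/S^2)\le Ca$ for $a\ge1$. For all sufficiently large $a$, we also obtain

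$$E_a\frac{|Z_1|^2}S\ge(1-e^{-2a})\int_0^\infty\frac k2e^{-kv/2}(1+v\tau)\,dv\ge1+\frac1{4a}.$$

Give $a$ a density proportional to

$$q(a)=\begin{cases}\sin^4\{\pi(a-1)/2\},&1\le a\le2,\\1,&2\le a\le R,\\\cos^4\{\pi(a-R)/(2R)\},&R\le a\le2R.\end{cases}$$

Then $J=-(\log q)''\ge0$, and $\int aJq\,da\le C$ uniformly in $R$. With an independent prior for $b$, the posterior density of $a$ is proportional to $q(a)e^{-aU-a^2S/2}$ for a statistic $U$. Its Fisher information for location is $S+E(J\mid Z)$. The Cramér–Rao inequality gives

$$\operatorname{Var}(a\mid Z)\ge\frac1{S+E(J\mid Z)}\ge\frac1S-\frac{E(J\mid Z)}{S^2}.$$

Consequently

$$E[|Z_1|^2\operatorname{Var}(a\mid Z)]\ge E\frac{|Z_1|^2}S-E\frac{J|Z_1|^2}{S^2}\ge1+\frac{\frac14\log R-C}{\int q}.$$

Fix $R$ so that the last expression exceeds 1, and call it $1+2c_0$.

For $k=2$, give $b$ a density proportional to $\cos^4\{\pi b/(2R')\}$ on $[-R',R']$. The same argument gives $E[|Z_1|^2\operatorname{Var}(b\mid Z)]\ge1+2c_0-o(1)$ as $R'\to\infty$. Adding the two bounds completes the proof. □

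**Proof of Theorem 2.** We use submodels of the form

$$A_0(L)y_t=-\theta^\top X_t+\epsilon_t,$$

where $X_t$ depends on the past. Put $U=\sum_{t\le n}X_tA_0(L)y_t$ and $S=\sum_{t\le n}X_tX_t^\top$. For a compactly supported prior $\varpi$, the Bayes risk equals $E_{A_0}\mathcal V(\sqrt nX_{n+1},U,S)$, where

$$\mathcal V(x,U,S)=\min_m\int(m-\theta^\top x)^2e^{-\theta^\top U-\theta^\top S\theta/2}\,\varpi(d\theta).\tag{A.11}$$

This function is continuous and nonnegative. If its arguments converge in distribution, Fatou's lemma bounds the lower limit of the Bayes risks by the Bayes risk of the limit model.

(i) Let $A_0$ have inverse roots $1,\rho_2,\dots,\rho_p$, with distinct $\rho_j\in(0,1)$. Set

$$A_\theta(z)=A_0(z)\Big\{1+\frac an\frac z{1-z}+\frac1{\sqrt n}\sum_{j=2}^p\frac{h_jz}{1-\rho_jz}\Big\}.$$

For bounded $\theta=(a,h)$ with $a\ge1$, one inverse root is $1-a/n+o(1/n)$ and the others converge to the $\rho_j$. They are simple, and hence real. So $A_\theta\in\mathcal A_{p,1}$ for large $n$.

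By the joint limit theory of Chan and Wei (1988), $(U,S)$ converges to the statistics of two independent experiments. The first is the real model of Lemma 8, with forecast target $aZ_1$. The second is a Gaussian shift in $h$ with a nonsingular information matrix $\Sigma$.

The stationary block of $\sqrt nX_{n+1}$ converges to $N(0,\Sigma)$. It is asymptotically independent of the other statistics, because it can be approximated arbitrarily well using a fixed number of the latest innovations.

Under a product prior the posterior variances add. Lemma 8 supplies $1+c_0$. The Gaussian shift supplies an amount tending to $\operatorname{tr}(\Sigma\Sigma^{-1})=p-1$ as its prior widens. This proves (i).

(ii) Let $A_0$ have distinct inverse roots $\zeta_j$ on the unit circle, consisting of $\lfloor p/2\rfloor$ nonreal conjugate pairs and, if $p$ is odd, the root 1. Set

$$A_\theta(z)=A_0(z)\Big\{1+\frac1n\sum_j\frac{\lambda_j\zeta_jz}{1-\zeta_jz}\Big\},$$

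with conjugate parameters at conjugate roots. Use independent priors from Lemma 8. The inverse roots have moduli $1-\operatorname{Re}\lambda_j/n+o(1/n)$, so $A_\theta\in\mathcal S_p$ for large $n$.

For each pair, $\sqrt{2/n}\sum_{i\le nt}\zeta_j^{-i}\epsilon_i$ converges to a planar Brownian motion. By Chan and Wei (1988), the limit consists of independent copies of the models in Lemma 8.

Pass to a subsequence along which every $\zeta_j^{n+1}$ converges. The forecast target of a pair is then $\sqrt2\operatorname{Re}(e^{i\vartheta}\lambda_jZ_1)$ for a constant $\vartheta$. Rotating the path $Z$ changes neither its law nor the posterior. The pair's Bayes risk therefore equals the expectation in Lemma 8. Adding the blocks gives $p(1+c_0)$ along every such subsequence, which proves (ii). □

**Proof of Theorem 3.** Fix $A_0$ with distinct inverse roots $\rho_j\in(0,1)$. Take the initial values $y_t=M\sum_j\rho_j^t$ for $1-p\le t\le0$, and set

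$$A_\theta(z)=A_0(z)+M^{-1}\sum_{j=1}^p\theta_jz^j.$$

For bounded $\theta$ and large $M$, this polynomial lies in $\mathcal A_{p,1}$. Keep $n$ fixed and let $M\to\infty$. Under $A_0$, the regressors $X_t=M^{-1}(y_{t-1},\dots,y_{t-p})^\top$ converge to deterministic functions of $t$ spanning $\rho_1^t,\dots,\rho_p^t$.

Apply (A.11) and then widen the prior. The minimax risk is at least

$$nX_{n+1}^\top\Big(\sum_{t\le n}X_tX_t^\top\Big)^{-1}X_{n+1},$$

evaluated at the limiting regressors. This quantity depends only on their span. As all $\rho_j\to1$, the span converges to the polynomials of degree less than $p$.

The monic orthogonal polynomial of degree $k$ on $\{1,\dots,n\}$ has squared norm $c_k(n+k)!/(n-k-1)!$, where $c_k$ does not depend on $n$. By the matrix determinant lemma, the lower bound converges to

$$n\Big\{\prod_{k=0}^{p-1}\frac{n+1+k}{n-k}-1\Big\}\ge\sum_{k=0}^{p-1}(2k+1)=p^2.\qquad\square$$
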